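\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Credit-Based Congestion Pricing over Long Horizons:\\
Approximation Schemes and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credit-based congestion pricing (CBCP) gives low-income travelers a budget of credits for a tolled express lane. Choosing the tolls and the budget is a bi-level problem in which the budget couples all $T$ periods. The method that Jalota, Lazarus, Bayen, and Pavone proposed for it takes time exponential in $T$ and requires the recipients' values of time (VoTs) to be constant over time. We remove both restrictions for objectives that are weighted sums of travel costs and revenue. Our positive results concern \emph{$C$-regular} instances, in which $C$ controls the slopes of travel times and the highest toll, and paying users can fill the express lane while recipients alone cannot. Errors are additive, and equal $\varepsilon$ times a natural scale of the objective. For any number of user groups, arbitrary time-varying VoTs, and a fixed number of income brackets, we give a randomized algorithm that finds a globally $\varepsilon$-optimal scheme in time $2^{\poly(C/\varepsilon)}$ times a fixed polynomial in the input size. With a fixed number of recipient types, which includes the original design setting, the running time is fully polynomial in $C/\varepsilon$. If recipients travel in every period, carry equal weight, and have VoTs within a factor $C$ of one another, then a survey of $\poly(C/\varepsilon)$ of them per bracket predicts the cost of all schemes at once, whatever the value of $T$. Finally, unless $\mathrm{NP}=\mathrm{RP}$, the general running time cannot be made polynomial in $1/\varepsilon$ or in $C$. The first of these limits already holds when VoTs vary by one percent.
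\end{abstract}

\section{Introduction}

Tolled express lanes offer a faster trip to those who can pay for it. Credit-based congestion pricing (CBCP) is meant to extend that option to those who cannot, by giving low-income travelers credits that they can spend on tolls~\cite{KK}. An agency that runs such a program must decide what to charge in each period and how many credits to hand out. These decisions determine how the benefits of the lane are divided between recipients, other drivers, and the public purse.

Jalota, Lazarus, Bayen, and Pavone~\cite{JLBP} formalized this problem, motivated by a program in San Mateo County. In their \emph{mixed economy}, eligible users spend a credit budget over $T$ periods while everyone else pays cash. Their case study shows that the best scheme depends strongly on the planner's objective, so it has to be computed. Their method, \emph{dense sampling}, solves for the equilibrium at every point of a grid in $T+1$ dimensions. Because this takes exponential time, their experiments use a single toll for all periods. The method also assumes that each eligible user has the same value of time (VoT) in every period, which leaves out a main attraction of credits: a traveler can save them for the days on which delay is most costly. They name faster design algorithms, time-varying VoTs, and income-dependent budgets as directions for future work.

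In this work, we show that, under a regularity condition, near-optimal schemes can be computed efficiently over any horizon, with time-varying VoTs and income-dependent budgets. We also show where this stops being possible.

\subsection{Our Contributions}

Our positive results hold for $C$-regular instances (Definition~\ref{def:regular}). Informally, the time saved on the express lane responds to traffic at a rate between $1/C$ and $C$, tolls are at most $C$, and paying users can fill the lane while eligible users alone cannot. Errors are additive and are measured against a scale $\Lambda$ of the objective, defined in~\eqref{eq:scale}.

We first prove a \emph{certificate theorem} (Theorem~\ref{thm:cert}). If a proposed traffic pattern violates the equilibrium conditions only slightly on average, then the true equilibrium has nearly the same travel times on average and at most a slightly higher cost. The bound does not depend on the number of periods, the number of groups, or the eligible users' VoTs.

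Our main result (Theorem~\ref{thm:main}) uses these certificates to come within $\varepsilon\Lambda$ of the global optimum in expectation. For a fixed number of income brackets, the running time is $2^{\poly(C/\varepsilon)}\poly(n)$, where $n$ is the input size. The grid search runs over only $\poly(C/\varepsilon)$ random periods, and a linear program sets the tolls for the whole horizon. The guarantee concerns the \emph{exact} equilibrium of the returned scheme. When there are a fixed number of eligible user types, as in the design problem of~\cite{JLBP}, we obtain a deterministic algorithm that is polynomial in $n$, $C$, and $1/\varepsilon$ (Theorem~\ref{thm:fptas}).

We next show that little data on recipients is needed. For equally weighted eligible users who travel in every period and have comparable VoTs, a random panel whose size is independent of $T$ predicts the cost of every scheme simultaneously (Theorem~\ref{thm:panel}).

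Finally, we prove two hardness results (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}=\mathrm{RP}$, any fixed amount of variation in eligible VoTs rules out a fully polynomial scheme, and without a bound on $C$ some constant accuracy is out of reach.

\paragraph{Organization:} Section~\ref{sec:related} discusses related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:properties} develops certificates, Section~\ref{sec:design} presents the design results, and Section~\ref{sec:limits} treats hardness. Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{apdx}.

\section{Related Literature} \label{sec:related}

The closest work is~\cite{JLBP}, whose model and objective we adopt. Chiu, Jalota, and Pavone~\cite{CJP} compare credits with toll discounts in a related model, and Jalota, Di, and Elmachtoub~\cite{JDE} compare simple with optimal cash tolls. Bi-level toll design with cash alone is NP-hard on general networks~\cite{LMS,HOS}. Here the network is trivial, and the difficulty comes from the budgets. We know of no earlier algorithm for CBCP design that has a global guarantee and a running time polynomial in $T$.

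Credits are a form of artificial currency. Recent work studies when such a currency is an optimal~\cite{Tokarski} or approximately optimal~\cite{CLW} way to allocate goods of fixed quality. In our problem, quality depends on congestion, and one price must serve both cash and credit users. Eligible users have the demand of buyers in a Fisher market with capped linear utilities, where approximately clearing every good is PPAD-hard~\cite{DFHM}. This does not conflict with our results, since our errors are averaged over periods.

Several of our tools have precedents. Guessing a solution on a small sample and completing it by linear programming is the exhaustive sampling method for dense problems of Arora, Karger, and Karpinski~\cite{AKK}; see also~\cite{GGR} for estimation from samples of constant size. Devanur and Hayes~\cite{DH} learn budget multipliers from a sample. Weighting logarithms of prices by spending comes from Shmyrev's program for Fisher markets~\cite{Shmyrev,BDX}. Reductions from vertex cover are standard in pricing~\cite{Guruswami}. Exhaustive sampling by itself would give a scheme with a good \emph{approximate} equilibrium, which users need not play. The certificate theorem is what turns this into a guarantee for the bi-level problem.

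\section{Model} \label{sec:model}

This section describes the highway (Section~\ref{sec:prelim}), the users' problems (Section~\ref{sec:users}), and the planner's problem (Section~\ref{sec:planner}). The model is that of~\cite{JLBP}, except that we let demand and travel time functions vary over time and let budgets depend on income.

\subsection{Preliminaries} \label{sec:prelim}

There are $T$ periods and a finite set of user groups, split into eligible groups $\G_E$ and ineligible groups $\G_I$. Group $g$ has mass $d_g>0$, and $\sum_g d_g=1$. It travels in the periods $\T_g\subseteq[T]$ with VoTs $v_{t,g}>0$, the largest of which is $\bar v_g$. Sums over both $t$ and $g$, or over $t$ for a fixed $g$, include only $t\in\T_g$. A period may also stand for one highway segment on one day, so corridors on which users can change lanes between segments are included.

Let $D_t$ be the demand in period $t$. If a flow $x$ uses the express lane, the travel time is $l_{1,t}(x)$ on that lane and $l_{2,t}(D_t-x)$ on the general purpose (GP) lanes. Both functions are continuous and non-decreasing. In algorithmic statements they are given as piecewise affine functions, as in the experiments of~\cite{JLBP}. We assume that the \emph{saving}
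\[
\Delta_t(x)=l_{2,t}(D_t-x)-l_{1,t}(x)
\]
is strictly decreasing and vanishes at some $x_t^0\in(0,D_t)$, the flow without tolls. We measure travel times relative to their value without tolls. The GP time is then $\ell_t(x)=l_{2,t}(D_t-x)-l_{2,t}(D_t-x_t^0)$.

\subsection{CBCP Schemes and User Optimization} \label{sec:users}

The eligible groups are divided into $J$ income brackets. A \emph{scheme} $(\tau,B)$ consists of tolls $\tau\in[\underline\tau,\bar\tau]^T$ and budgets $B\in[\underline B,\bar B]^J$, where $\underline\tau,\underline B\ge0$. We write $B_g$ for the budget of the bracket of $g$. Let $z_{t,g}\in[0,1]$ be the fraction of group $g$ on the express lane in period $t$, and let $\tau\cdot z_g=\sum_t\tau_tz_{t,g}$. At express flows $x=(x_t)$, the cost of $z_g$ is
\[
c_g(z_g;x)=\sum_t v_{t,g}\big(\ell_t(x_t)-\Delta_t(x_t)z_{t,g}\big)+\ind[g\in\G_I]\,\tau\cdot z_g .
\]
Ineligible users minimize $c_g$ over all $z_g$, and eligible users minimize it subject to $\tau\cdot z_g\le B_g$. Both take $x$ as given. Since the two travel times move in opposite directions as $x_t$ changes,
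\begin{equation}\label{eq:lip}
|c_g(z_g;x)-c_g(z_g;x')|\le \bar v_g\sum_t|\Delta_t(x_t)-\Delta_t(x'_t)| .
\end{equation}

A pair $(x,z)$ is a \emph{CBCP equilibrium} if every $z_g$ is optimal at $x$ and $x_t=\sum_g d_gz_{t,g}$ for all $t$. One exists by the variational inequality argument of~\cite[Theorem 1]{JLBP}, which needs only continuous costs and compact convex choice sets.

\subsection{The Design Problem} \label{sec:planner}

Given welfare weights $\lambda_g\ge0$ and a revenue weight $\lambda_R\ge0$, not all zero, the societal cost is
\[
\Phi(\tau,x,z)=\sum_g\lambda_gd_g\,c_g(z_g;x)-\lambda_R\sum_{g\in\G_I}d_g\,\tau\cdot z_g .
\]
Up to an additive constant, this includes the Pareto-weighted and revenue objectives of~\cite{JLBP}.

\begin{definition}[Regular Instance] \label{def:regular}
For $C\ge3$, an instance is \emph{$C$-regular} if, in the chosen units of time and money, $\bar\tau\le C$ and the following hold in every period $t$.
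\begin{enumerate}[label=(R\arabic*),nosep]
\item $\Delta_t(0)\le1$, and $\Delta_t$ decreases at a rate between $1/C$ and $C$ on $[0,x_t^0]$.
\item The ineligible travelers with VoT at least $1$ have mass at least $x_t^0$.
\item The saving is at least $1/C$ when the express lane carries exactly the eligible travelers and the ineligible travelers with VoT above $C$.
\end{enumerate}
\end{definition}

Condition (R3) asks the program to be small enough that the lane stays faster when all recipients use it. In the case study of~\cite{JLBP}, eligible users are 17\% of the traffic and $x_t^0$ is 25\%. Zero tolls are allowed, and nothing is assumed about the VoTs of eligible users. Conditions (R1) and (R3) give $x_t^0\ge1/C^2$.

We show below that, in a regular instance, all equilibria of a scheme have the same societal cost, denoted $f(\tau,B)$. The planner's bi-level problem is to minimize $f$, and $\OPT$ denotes the infimum. We measure errors against
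\begin{equation}\label{eq:scale}
\Lambda=T\sum_g\lambda_gd_g\bar v_g+\lambda_R\sum_tx_t^0 .
\end{equation}
The first term is the weighted value of one unit of time per period to every user, at that user's peak VoT. The second is the value of a unit toll on the no-toll express flow. Note that $\lambda_RT\le C^2\Lambda$. Throughout, $\kappa$ denotes a quantity bounded by a fixed polynomial in $C$, and it may change between occurrences.

\section{Certificates for CBCP Equilibria} \label{sec:properties}

In this section, we describe equilibria by thresholds (Section~\ref{sec:threshold}) and show that an approximate description of this form certifies the cost of a scheme (Section~\ref{sec:cert}).

\subsection{Threshold Structure} \label{sec:threshold}

The relevant price in a period is the toll per unit of time saved. The next lemma restates the bang-per-buck rule of~\cite{JLBP} in terms of this price and shows that regularity bounds its range.

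\begin{lemma}[Threshold Form] \label{lem:threshold}
Consider an equilibrium $(x^*,z^*)$ of a scheme $(\tau,B)$ in a $C$-regular instance. After reassigning users in toll-free periods, which changes no express flow and no cost, there are prices $\theta_t^*\in[1,C^2]$ and multipliers $\mu^*_g>0$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Delta_t(x_t^*)=\tau_t/\theta_t^*$ for all $t$;
\item $z^*_{t,g}=1$ if $v_{t,g}>\mu_g^*\theta_t^*$, and $z^*_{t,g}=0$ if $v_{t,g}<\mu_g^*\theta_t^*$;
\item $\mu_g^*=1$ for $g\in\G_I$, and $\mu_g^*\in[\min_tv_{t,g}/C^2,\bar v_g]$ for $g\in\G_E$;
\item each $g\in\G_E$ spends $\tau\cdot z_g^*=\tilde B_g:=\min\{B_g,\sum_{t\in\T_g}\tau_t\}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apdx:threshold}. By part (d), the equilibrium revenue equals
\begin{equation}\label{eq:rev}
\sum_t\tau_tx_t^*-\sum_{g\in\G_E}d_g\tilde B_g .
\end{equation}
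Revenue is therefore determined by the total flows, even if ties leave open who uses the lane in each period.

\subsection{Plans and Their Residuals} \label{sec:cert}

A \emph{plan} $P=(\tau,\theta,z)$ consists of feasible tolls, prices $\theta_t\in[1,C^2]$ with $s_t:=\tau_t/\theta_t\le\Delta_t(0)$, and arbitrary fractions $z_{t,g}\in[0,1]$. It predicts the savings $s_t$ and the flows $x_t=\Delta_t^{-1}(s_t)$, and its cost is $\Phi(P)=\Phi(\tau,x,z)$.

To test a plan, take budgets $B$ and multipliers $\mu_g\ge0$, with $\mu_g=1$ for $g\in\G_I$. The value $\mu_g=0$ represents a slack budget. Let $h(a)=\min\{1,(a-1)^+\}$, with $h(\infty)=1$. The errors in lane choice and in spending are
\[
e_{t,g}=z_{t,g}\,h\Big(\frac{\mu_g\theta_t}{v_{t,g}}\Big)+(1-z_{t,g})\,h\Big(\frac{v_{t,g}}{\mu_g\theta_t}\Big),
\qquad
b_g=\begin{cases}|\tau\cdot z_g-B_g|&\text{if }\mu_g>0,\\ (\tau\cdot z_g-B_g)^+&\text{if }\mu_g=0.\end{cases}
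\]
Let $\omega_g=d_g+T\lambda_gd_g\bar v_g/\Lambda$, so that $\sum_g\omega_g\le2$.

\begin{definition}[Residual]
The \emph{residual} of $(P,\mu,B)$ is $r=(r_1+r_2+r_3)/T$, where
\[
r_1=\sum_t\Big|x_t-\sum_gd_gz_{t,g}\Big|,\qquad r_2=\sum_{t,g}d_g\tau_te_{t,g},\qquad r_3=\sum_{g\in\G_E}\omega_gb_g .
\]
\end{definition}

\begin{theorem}[Certificate Theorem] \label{thm:cert}
In a $C$-regular instance, let $(P,\mu,B)$ have residual $r$. Then every equilibrium $(x^*,z^*)$ of the scheme $(\tau,B)$ satisfies
\[
\frac1T\sum_t\big(s_t-\Delta_t(x_t^*)\big)^2\le 2C^2(\log C)\,r
\qquad\text{and}\qquad
\Phi(\tau,x^*,z^*)\le\Phi(P)+2C^6\Lambda(\sqrt r+r).
\]
\end{theorem}

The proof, in Appendix~\ref{apdx:cert}, compares the plan with the equilibrium through the quantity $\log(\theta_t/\theta_t^*)$. The VoTs cancel in this comparison, which is why they may be arbitrary. The multipliers $\mu$ need not be close to $\mu^*$.

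An equilibrium in threshold form is itself a plan with residual zero. To see this, take $\mu_g=0$ for eligible groups with $B_g\ge\sum_{t\in\T_g}\tau_t$, and $\mu_g=\mu_g^*$ for all others. Theorem~\ref{thm:cert} therefore shows that $f$ is well defined. It also lets us replace the lower-level problem by a penalty. Put $M=2C^6+C^{12}/\varepsilon$ and define the \emph{score} $H=\Phi(P)+M\Lambda r$. Since $2C^6\sqrt r\le\varepsilon+C^{12}r/\varepsilon$,
\begin{equation}\label{eq:score}
f(\tau,B)\le H(P,\mu,B)+\varepsilon\Lambda\qquad\text{for all }(P,\mu,B).
\end{equation}

\section{Credit-Based Congestion Pricing Scheme Design} \label{sec:design}

By~\eqref{eq:score}, it suffices to find a plan with a low score. We do this for arbitrary populations (Section~\ref{sec:main}) and, faster, for populations with few types (Section~\ref{sec:fptas}). We then ask how much the planner must know about the eligible users (Section~\ref{sec:panel}).

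\subsection{An Approximation Scheme for Time-Varying Values of Time} \label{sec:main}

\begin{theorem}[Near-Optimal CBCP Design] \label{thm:main}
There is a randomized algorithm that, given a $C$-regular instance of size $n$ with $J$ brackets and $\varepsilon\in(0,1)$, returns a feasible scheme with
\[
\E f(\tau,B)\le\OPT+\varepsilon\Lambda
\]
in time $2^{\poly(C/\varepsilon)}\,(C/\varepsilon)^{O(J)}\,\poly(n)$.
\end{theorem}

Fix a step size $\delta\in(0,1)$ and let $S=\lceil\delta^{-2}\rceil$. An \emph{option} for period $t$ is a pair $(\tau_t,\theta_t)$, allowed in a plan, with $\tau_t\in\underline\tau+\delta\mathbb Z$ and $\theta_t\in(1+\delta\mathbb Z)\cup\{C^2\}$. A \emph{grid plan} uses an option in every period. A \emph{grid budget} is a feasible $B$ whose entries have the form $\underline B+i\delta T$ for integers $0\le i\le C/\delta$.

\paragraph{Sparse Sampling Approach:} Draw $S$ periods independently and uniformly. If $T\le S$, let the sample instead contain every period once. For each grid budget and each \emph{guess} of options for the sampled periods, do the following.
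\begin{enumerate}
\item For each $g\in\G_E$, let $\hat Q_g(\nu)$ be the sample average of $\tau_t\ind[t\in\T_g,\ v_{t,g}/\theta_t>\nu]$ under the guess. Set $\hat\mu_g=\min\{\nu\ge0:\hat Q_g(\nu)\le B_g/T\}$.
\item With these multipliers and budgets, compute a grid plan by Lemma~\ref{lem:lp} below.
\end{enumerate}
Return the tolls and budgets of the lowest-scoring triple $(P,\hat\mu,B)$ found.

The analysis rests on two lemmas, proved in Appendices~\ref{apdx:sample} and~\ref{apdx:lp}. The first says that a correct guess yields adequate multipliers on average over the groups, however many groups there are.

\begin{lemma}[Multipliers from a Sample] \label{lem:sample}
For every feasible scheme $(\tau^\circ,B^\circ)$ of a $C$-regular instance, there are a grid plan $P$ and a grid budget $B$ such that $\Phi(P)\le f(\tau^\circ,B^\circ)+\kappa\delta\Lambda$ and:
\begin{enumerate}[label=(\alph*),nosep]
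\item $(P,\mu,B)$ has residual at most $\kappa\delta$ for some $\mu$;
\item if $\hat\mu$ comes from the guess that agrees with $P$, then $(P,\hat\mu,B)$ has expected residual at most $\kappa\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Completion by Linear Programming] \label{lem:lp}
Fix $\mu$ and $B$. If $T>S$, a random grid plan whose expected score is within $2C\delta M\Lambda$ of the minimum over grid plans can be computed in time $\poly(n,C/\delta)$. If $T\le S$, the best plan with the guessed options can be computed in that time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a feasible scheme $(\tau^\circ,B^\circ)$, and take $P$ and $B$ from Lemma~\ref{lem:sample}. Some iteration uses $B$ and the guess that agrees with $P$. By the two lemmas, the expected score produced in that iteration is at most $f(\tau^\circ,B^\circ)+\kappa\delta M\Lambda$. The returned triple scores no higher. With $\delta=\varepsilon/(\kappa M)$, inequality~\eqref{eq:score} gives $\E f(\tau,B)\le f(\tau^\circ,B^\circ)+2\varepsilon\Lambda$. Take the infimum over $(\tau^\circ,B^\circ)$ and replace $\varepsilon$ by $\varepsilon/2$. There are at most $(\kappa/\delta)^{2S+J}$ iterations, and $1/\delta=\poly(C/\varepsilon)$.
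\end{proof}

If budgets are required to be non-increasing in income, only $(J+1)^{C/\delta+1}$ grid budgets need to be tried, because the rounding in Lemma~\ref{lem:sample} preserves their order. The algorithm is then polynomial for fixed $C$ and $\varepsilon$ with any number of brackets. For welfare objectives, the guarantee can also be made multiplicative.

\begin{corollary}[Multiplicative Guarantee]
Consider a $C$-regular instance in which all travel times are at least $1/C$, $\sum_tv_{t,g}\ge T\bar v_g/C$ for all $g$, and $\lambda_R\le\lambda_g$ for all $g\in\G_I$. If the societal cost counts full travel times, it can be approximated within a factor $1+\varepsilon$ in expectation, in the time given in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Counting full travel times adds a constant to $f$. Payments contribute a non-negative amount, so every scheme then costs at least $C^{-2}T\sum_g\lambda_gd_g\bar v_g$. By (R2), $\lambda_Rx_t^0\le\sum_g\lambda_gd_g\bar v_g$, so this cost is at least $\Lambda/(2C^2)$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/(2C^2)$.
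\end{proof}

\subsection{A Fully Polynomial Scheme for Few User Types} \label{sec:fptas}

Two eligible groups have the same \emph{type} if they are in the same bracket, travel in the same periods, and have proportional VoT vectors. The design problem of~\cite{JLBP} has a single type.

\begin{theorem}[Design with Few Types] \label{thm:fptas}
For $C$-regular instances with $K\ge1$ eligible types and any number of ineligible groups, a scheme with $f(\tau,B)\le\OPT+\varepsilon\Lambda$ can be computed deterministically in time $(nC/\varepsilon)^{O(K)}$.
\end{theorem}

The proof, in Appendix~\ref{apdx:fptas}, enumerates one multiplier per type and runs a dynamic program over the credits spent. On regular instances, the exponential cost of dense sampling can thus be avoided without making the tolls constant.

\subsection{Design from a Small Survey} \label{sec:panel}

A planner will rarely know the VoTs of all recipients. Suppose that it draws $N$ groups independently from each bracket, with probabilities proportional to mass, and records their VoTs in all periods. The \emph{panel instance} replaces each bracket by its $N$ draws, which share the mass of the bracket equally. The ineligible groups are unchanged. Let $f'$ be the societal cost in the panel instance.

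\begin{theorem}[Panel Size Independent of the Horizon] \label{thm:panel}
Consider a $C$-regular instance in which all eligible groups travel in every period, have the same weight, and have VoTs in a common interval $[\bar v/C,\bar v]$. For some $N=\poly(C/\varepsilon)$, independent of $T$, $J$, and the number of groups,
\[
\E\sup_{(\tau,B)}|f(\tau,B)-f'(\tau,B)|\le\varepsilon\Lambda .
\]
\end{theorem}

The proof is in Appendix~\ref{apdx:panel}. The supremum is inside the expectation, so the planner may tune all $T$ tolls to the panel without overfitting, even when $T$ is far larger than $N$. An optimal scheme for the panel is within $2\varepsilon\Lambda$ of optimal for the population in expectation.

\section{Limits of Efficient Design} \label{sec:limits}

The running time in Theorem~\ref{thm:main} is not polynomial in $1/\varepsilon$ or in $C$. We now show that neither dependence can be made polynomial. As in that theorem, algorithms may be randomized and their error is measured in expectation.

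\begin{theorem}[Hardness of CBCP Design] \label{thm:hard}
The following hold for instances with one bracket.
\begin{enumerate}[label=(\alph*)]
\item Fix a rational $\gamma\in(0,1]$. Consider $8$-regular instances with fixed affine travel time functions, in which everyone travels in every period and eligible VoTs lie in $\{1,1+\gamma\}$. No algorithm achieves error $\varepsilon\Lambda$ on them in time $\poly(n,1/\varepsilon)$ unless $\mathrm{NP}=\mathrm{RP}$. None does so in time $2^{o(\varepsilon^{-1/2})}\poly(n)$ unless the randomized Exponential Time Hypothesis fails.
\item There is a constant $\varepsilon_0>0$ such that no polynomial-time algorithm achieves error $\varepsilon_0\Lambda$ on $2T$-regular instances unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apdx:hard}. In both reductions, the planner wants each recipient to find a low toll on one of two particular days, while giving up revenue on as few days as possible. Part (a) holds in the original model of~\cite{JLBP}, whereas part (b) uses demand that varies over time. In the original model, Theorem~\ref{thm:fptas} and part (a) give a sharp separation on regular instances: there is a fully polynomial scheme when $\gamma=0$, and none for any $\gamma>0$ unless $\mathrm{NP}=\mathrm{RP}$.

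\section{Conclusion and Future Work} \label{sec:conclusion}

We showed that a long horizon and a diverse population do not prevent the efficient design of near-optimal CBCP schemes on regular instances. The reason is that small average violations of the equilibrium conditions have small average effects, so a sample of days or of users carries enough information. The price of a diverse population is paid in the dependence on the accuracy.

Several questions remain. We have not optimized the constants, and the algorithm of Theorem~\ref{thm:main} is not practical as it stands. For fixed $C$ and $J$, its running time is $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}\poly(n)$, which leaves a gap to the lower bound. Theorem~\ref{thm:hard}(b) shows that some regularity is needed, but we do not know whether (R2) or (R3) can be dropped. It would also be useful to extend the certificate theorem to carpools and to recipients who pay cash once their credits run out.

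\appendix

\section{Proofs} \label{apdx}

\subsection{Proof of Lemma~\ref{lem:threshold}} \label{apdx:threshold}

Write $s_t^*=\Delta_t(x_t^*)$, and first let $\tau_t>0$. If $s_t^*\le0$, no ineligible user takes the lane, and (R3) gives $s_t^*\ge1/C$. Hence $s_t^*>0$, and we set $\theta_t^*=\tau_t/s_t^*$. Ineligible users then satisfy (b) with multiplier $1$. If $\theta_t^*<1$, then (R2) gives $x_t^*\ge x_t^0$, contradicting $s_t^*>0$. If $\theta_t^*>C$, then (R3) gives $s_t^*\ge1/C$, so $\theta_t^*\le C^2$.

If $\tau_t=0$, a positive saving would put everyone on the lane and a negative one would empty it. Hence $s_t^*=0$ and $x_t^*=x_t^0$, and all users are indifferent in this period.

An eligible user therefore solves a fractional knapsack problem over the tolled periods, with positive value-to-price ratios $v_{t,g}/\theta_t^*\in[\min_tv_{t,g}/C^2,\bar v_g]$. Any optimal solution spends $\tilde B_g$ and has a threshold ratio $\mu_g^*$ in that interval.

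It remains to choose $\theta_t^*$ when $\tau_t=0$. Apply the rule in (b) with a variable price $\theta$. The resulting flow is non-increasing in $\theta$, and splitting ties fills its jumps. It can be made at least $x_t^0$ at $\theta=1$ by (R2), and less than $x_t^0$ at $\theta=C$ by (R3). So some $\theta_t^*\in[1,C]$ gives the flow $x_t^0$, and we reassign users accordingly. \qed

\subsection{Proof of Theorem~\ref{thm:cert}} \label{apdx:cert}

Put the equilibrium in threshold form and write $s_t^*=\tau_t/\theta_t^*$.

\paragraph{Spending:} If $\mu_g>0$, then $|\tau\cdot z_g-\tilde B_g|\le b_g$, because $\tau\cdot z_g\le\sum_{t\in\T_g}\tau_t$. If $\mu_g=0$, then $e_{t,g}=1-z_{t,g}$. In that case spending exceeds $\tilde B_g$ by at most $b_g$ and falls short of it by at most $\sum_t\tau_te_{t,g}$. Hence
\begin{equation}\label{eq:spend}
\sum_{g\in\G_E}d_g|\tau\cdot z_g-\tilde B_g|\le r_2+r_3 .
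\end{equation}

\paragraph{Savings:} Let $A=2\log C\ge1$ and $\varphi_t=\log(\theta_t/\theta_t^*)\in[-A,A]$. Let $\psi_g$ be the projection of $\log(\mu_g^*/\mu_g)$ onto $[-A,A]$. Thus $\psi_g=A$ if $\mu_g=0$, and $\psi_g=0$ if $g\in\G_I$. We claim that
\begin{equation}\label{eq:pair}
(z_{t,g}-z_{t,g}^*)(\varphi_t-\psi_g)\le2A\,e_{t,g}.
\end{equation}
If $\mu_g=0$, this follows from $-2A\le\varphi_t-\psi_g\le0$ and $e_{t,g}=1-z_{t,g}$. So let $\mu_g>0$, and suppose that $z_{t,g}>z_{t,g}^*$. Then $z^*_{t,g}<1$, so $v_{t,g}\le\mu_g^*\theta_t^*$ and
\[
\varphi_t-\log(\mu_g^*/\mu_g)\le\log(\mu_g\theta_t/v_{t,g}).
\]
The projection is monotone and $1$-Lipschitz, and it fixes $\varphi_t$. Therefore
\[
\varphi_t-\psi_g\le\min\{2A,\log^+(\mu_g\theta_t/v_{t,g})\}\le2A\,h(\mu_g\theta_t/v_{t,g}).
\]
Since $z_{t,g}-z^*_{t,g}\le z_{t,g}$, this gives~\eqref{eq:pair}. If instead $z_{t,g}<z^*_{t,g}$, then $v_{t,g}\ge\mu_g^*\theta_t^*$. The same argument gives $\psi_g-\varphi_t\le2A\,h(v_{t,g}/(\mu_g\theta_t))$, and $z^*_{t,g}-z_{t,g}\le1-z_{t,g}$. This proves the claim.

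Using $x_t^*=\sum_gd_gz^*_{t,g}$ and $\tau\cdot z_g^*=\tilde B_g$, and then~\eqref{eq:spend} and~\eqref{eq:pair}, we obtain
\begin{align*}
\sum_t\tau_t(x_t-x_t^*)\varphi_t
&=\sum_t\tau_t\Big(x_t-\sum_gd_gz_{t,g}\Big)\varphi_t
+\sum_{t,g}d_g\tau_t(z_{t,g}-z^*_{t,g})(\varphi_t-\psi_g)\\
&\qquad+\sum_{g\in\G_E}d_g\psi_g(\tau\cdot z_g-\tilde B_g)\\
&\le CAr_1+2Ar_2+A(r_2+r_3)\ \le\ CA\,Tr .
\end{align*}
We now bound each term on the left from below. If $\tau_t=0$, then $s_t=s_t^*=0$. Otherwise $\varphi_t=\log(s_t^*/s_t)$ has the sign of $x_t-x_t^*$, and
\[
\tau_t|\varphi_t|\ge\frac{\tau_t|s_t-s_t^*|}{\max\{s_t,s_t^*\}}=\min\{\theta_t,\theta_t^*\}\,|s_t-s_t^*|\ge|s_t-s_t^*| .
\]
By (R1), $|x_t-x_t^*|\ge|s_t-s_t^*|/C$. In both cases,
\begin{equation}\label{eq:strong}
\tau_t(x_t-x_t^*)\varphi_t\ge(s_t-s_t^*)^2/C .
\end{equation}
This proves the first inequality. In particular, $\sigma:=\frac1T\sum_t|s_t-s_t^*|\le C^2\sqrt r$.

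\paragraph{Cost:} At the equilibrium, an ineligible user could choose $z_g$. An eligible user could choose $z_g$ after dropping express trips worth at most $b_g$ credits. Each credit dropped raises the cost by at most $\max_t v_{t,g}/\theta_t^*\le\bar v_g$. By~\eqref{eq:lip} and the definition of $\omega_g$,
\[
\sum_g\lambda_gd_gc_g(z_g^*;x^*)\le\sum_g\lambda_gd_gc_g(z_g;x)+\Lambda\sigma+\Lambda r .
\]
The revenue of the plan is $\sum_{t,g}d_g\tau_tz_{t,g}-\sum_{g\in\G_E}d_g\,\tau\cdot z_g$. By (R1) and~\eqref{eq:spend}, it differs from~\eqref{eq:rev} by at most $C^2T\sigma+Cr_1+r_2+r_3\le T(C^2\sigma+Cr)$. Since $\lambda_RT\le C^2\Lambda$,
\[
\Phi(\tau,x^*,z^*)-\Phi(P)\le(1+C^4)\Lambda\sigma+(1+C^3)\Lambda r\le2C^6\Lambda(\sqrt r+r).
\]
This is the second inequality. \qed

\subsection{Proof of Lemma~\ref{lem:sample}} \label{apdx:sample}

\paragraph{Rounding:} No user can spend more than $CT$, so we may assume that every entry of $B^\circ$ is at most $\max\{\underline B,CT\}$. Take an equilibrium of $(\tau^\circ,B^\circ)$ in threshold form, with fractions $z$, prices $\theta^*$, and multipliers $\mu^*$. Round the tolls and budgets down to the grid, round the prices up, and keep $z$. Then $\theta_t^*\le\theta_t\le(1+\delta)\theta_t^*$. The savings do not increase, so the result is a grid plan $P$.

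Each saving and each predicted flow changes by at most $\kappa\delta$. Hence $\Phi$ changes by at most $\kappa\delta\Lambda$, and $r_1\le\kappa\delta T$. Let $\mu$ be the multipliers with residual zero described after Theorem~\ref{thm:cert}. After rounding, $\tau_te_{t,g}\le C\delta$ and $b_g\le\delta T$. This proves (a).

\paragraph{Sampling:} Fix $g\in\G_E$ and drop it from the subscripts of $z$, $\mu^*$, $\hat\mu$, and $\hat Q$. Let $\rho_t=v_{t,g}/\theta_t$ for $t\in\T_g$, and $\rho_t=0$ otherwise. Define
\[
Q(\nu)=\frac1T\sum_t\tau_t\ind[\rho_t>\nu],\qquad
\Gamma=\sup_{\nu\ge0}|Q(\nu)-\hat Q(\nu)|,\qquad
a=\frac{\tau\cdot z}T,\qquad \beta=\frac{B_g}T .
\]
If $T\le S$, then $\Gamma=0$. Otherwise we use the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}. It implies that the expected uniform distance between a distribution function and its empirical version from $S$ independent draws is at most $2/\sqrt S$. Write $\tau_t=\int_0^C\ind[\tau_t>w]\,dw$, and apply this bound to the variable $\rho_t\ind[\tau_t>w]$ for each $w$. This gives $\E\Gamma\le2C\delta$.

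By the definition of $\hat\mu$, we have $Q(\hat\mu)\le\beta+\Gamma$. If $\hat\mu>0$, the left limit also satisfies $Q(\hat\mu-)\ge\beta-\Gamma$. By the rounding, $a\le\beta+\delta$. Moreover, either $a\ge\beta-\delta$ or the group is \emph{saturated}, meaning that $z_t=1$ in all its tolled periods, so that $a=Q(0)$. Consider the spending on trips that are wrongly skipped or wrongly taken:
\[
U=\frac1T\sum_t\tau_t(1-z_t)\ind[\rho_t>(1+\delta)\hat\mu],\qquad
O=\frac1T\sum_t\tau_tz_t\ind[(1+\delta)\rho_t<\hat\mu].
\]

Suppose that $U>0$. Then the group is not saturated, and some $t$ with $z_t<1$ gives $\mu^*\ge\rho_t>(1+\delta)\hat\mu$. Every $t'$ with $z_{t'}>0$ then has $\rho_{t'}\ge\mu^*/(1+\delta)>\hat\mu$. Hence $a+U\le Q(\hat\mu)$, and so $U\le\Gamma+\delta$.

Suppose that $O>0$. Then some $t$ with $z_t>0$ gives $\mu^*\le(1+\delta)\rho_t<\hat\mu$. Every $t'$ with $\rho_{t'}\ge\hat\mu$ then has $z_{t'}=1$. Hence $a\ge Q(\hat\mu-)+O$, and so $O\le\Gamma+\delta$.

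With the multiplier $\hat\mu$, it follows that
\[
\frac1T\sum_t\tau_te_{t,g}\le C\delta+U+O\le(C+2)\delta+2\Gamma .
\]
Also $b_g/T\le\delta+\Gamma$. This is immediate unless $\hat\mu>0$ and the group is saturated, and in that case $a=Q(0)\ge Q(\hat\mu-)\ge\beta-\Gamma$. The term $r_1$ and the terms of the ineligible groups are as in (a). Summing over groups and taking expectations proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:lp}} \label{apdx:lp}

For fixed $\mu$ and $B$, the score of a grid plan has the form
\begin{equation}\label{eq:separate}
H=\sum_tH_t(o_t,z_t)+\frac{M\Lambda}T\sum_{g\in\G_E}\omega_gb_g ,
\end{equation}
where $o_t$ is the option in period $t$ and $z_t=(z_{t,g})_g$. For each option $o$, the function $H_t(o,\cdot)$ is an affine function plus the absolute value of an affine function. Each $b_g$ is a convex, piecewise affine, $1$-Lipschitz function of $\tau\cdot z_g$. With the options fixed, minimizing $H$ is thus a linear program, which settles the case $T\le S$.

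For $T>S$, introduce variables $p_{t,o}\ge0$ with $\sum_op_{t,o}=1$, and variables $q_{t,o,g}\in[0,p_{t,o}]$. In~\eqref{eq:separate}, replace $H_t$ by $\sum_op_{t,o}H_t(o,q_{t,o}/p_{t,o})$, where terms with $p_{t,o}=0$ vanish. Replace $\tau\cdot z_g$ by $\sum_{t,o}\tau(o)q_{t,o,g}$, where $\tau(o)$ is the toll of option $o$. The new objective is convex and piecewise affine in $(p,q)$, so it can be minimized by a linear program of polynomial size. Every grid plan gives a feasible point with the same value.

From an optimal solution, choose option $o$ in period $t$ with probability $p_{t,o}$, independently across periods, and set $z_t=q_{t,o}/p_{t,o}$. The expectations of $H_t$ and of $\tau\cdot z_g$ equal their values in the linear program. The variance of $\tau\cdot z_g$ is at most $C^2T$, so $\E b_g$ exceeds its value in the linear program by at most $C\sqrt T$. The expected loss is at most $2CM\Lambda/\sqrt T\le2C\delta M\Lambda$. \qed

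\subsection{Proof of Theorem~\ref{thm:fptas}} \label{apdx:fptas}

Fix a feasible scheme $(\tau^\circ,B^\circ)$. Groups of one type have the same convex set of optimal choices. Replacing their choices by the mass-weighted average therefore preserves an equilibrium. We can then carry out Lemma~\ref{lem:threshold} and the rounding in Lemma~\ref{lem:sample}(a) type by type. Groups of one type share their fractions, and their multipliers are proportional to their VoTs.

Next, round each type's fractions down to multiples of $\delta$. Round the multiplier of one representative of each type to a power of $1+\delta$, unless it is zero, and scale the other multipliers with it. This changes each value of $h$ by at most $2\delta$. The residual remains at most $\kappa\delta$, so the score is at most $f(\tau^\circ,B^\circ)+\kappa\delta M\Lambda$. By Lemma~\ref{lem:threshold}(c), each representative has $\poly(n,C/\delta)$ possible multipliers.

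The algorithm enumerates these multipliers and the grid budgets of the at most $K$ non-empty brackets. For each choice, it minimizes~\eqref{eq:separate} by dynamic programming over the periods. An action in period $t$ is an option together with one rounded fraction per type. Its cost is the minimum of $H_t$ over the ineligible fractions, which is a linear program. The state records each type's spending so far, with every increment rounded down to a multiple of $\delta$. There are at most $(CT/\delta+1)^K$ states per period.

The terms $b_g$ are evaluated from the final state, each with error at most $\delta T$. The program thus finds a score within $4\delta M\Lambda$ of the best over the rounded plans. Taking $\delta=\varepsilon/(\kappa M)$, applying~\eqref{eq:score}, and rescaling $\varepsilon$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:panel}} \label{apdx:panel}

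The panel instance has the same eligible mass in each period, so it is $C$-regular with the same functions $\Delta_t$. Let $u_{t,g}=v_{t,g}/\bar v\in[1/C,1]$. Let $\chi_1(a)=1+\log(C^3a)$ and $\chi_2(a)=a$. Both are positive and increasing on $[C^{-3},1]$. For $\tau\in[0,C]^T$, $\theta\in[1,C^2]^T$, $\beta\in[0,C]$, and $i\in\{1,2\}$, define
\begin{align*}
V_g^i(\tau,\theta,\beta)&=\max\Big\{\frac1T\sum_t\tau_tz_t\,\chi_i(u_{t,g}/\theta_t):\ z\in[0,1]^T,\ \tau\cdot z\le\beta T\Big\}\\
&=\min_{0\le\nu\le\chi_i(1)}\Big\{\nu\beta+\frac1T\sum_t\tau_t\big(\chi_i(u_{t,g}/\theta_t)-\nu\big)^+\Big\},
\end{align*}
where the equality is linear programming duality. For $w\in[0,1]^T$, let $V_g^3(w)=\frac1T\sum_tu_{t,g}w_t$. For each bracket, take the largest absolute difference between the panel average and the population average of $V^i_g$, over all $i$ and all arguments. Let $\xi$ be the mass-weighted average of these differences over the brackets.

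\paragraph{Uniform Convergence:} We use three standard facts about Rademacher complexity~\cite{MRT}. First, for a class that contains the zero function, the expected largest absolute deviation of sample means is at most four times the complexity. Second, a class of $k$ functions bounded by $\kappa$ has complexity at most $\kappa\sqrt{2\log k/N}$. Third, the class of pointwise minima of functions taken from several classes has complexity at most the sum of their complexities.

Restrict $\tau_t$, $\theta_t$, $w_t$, $\beta$, and $\nu$ to grids of step $\delta$ that contain the left endpoints. This changes each $V_g^i$ by at most $\kappa\delta$. For fixed $\nu$, the supremum that defines the Rademacher complexity splits into one supremum over $\beta$ and an \emph{average} of $T$ suprema, one per period. Each is over at most $(\kappa/\delta)^2$ bounded functions of $g$. The complexity for fixed $\nu$ is therefore at most $\kappa\sqrt{\log(\kappa/\delta)/N}$, and the same holds for $V^3$. There are at most $\kappa/\delta$ values of $\nu$, so
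\[
\E\xi\le\kappa\delta+\frac\kappa\delta\sqrt{\frac{\log(\kappa/\delta)}N}.
\]
For $N\ge\delta^{-4}\log(\kappa/\delta)$, this is at most $\kappa\delta$.

\paragraph{Comparing Equilibria:} Fix any scheme, and evaluate $V_g^i$ at its tolls and at $\beta=\min\{B_g/T,C\}$. Take equilibria in threshold form for the population and for the panel, marking the latter by primes. Let $y_t$ and $y_t'$ be their eligible express flows, and let $\varphi_t=\log(\theta_t/\theta_t')$. Let $W(\cdot)$ and $W'(\cdot)$ be the mass-weighted sums of $V_g^1$ over the two sets of eligible groups, viewed as functions of the prices.

An eligible user buys trips in decreasing order of $u_{t,g}/\theta_t$ and spends $\tilde B_g$. That choice attains $V_g^1$ at $\theta$, and it remains feasible at $\theta'$. Summing over users, and arguing in the same way for the panel, gives
\[
\frac1T\sum_t\tau_ty_t\varphi_t\le W(\theta')-W(\theta),\qquad
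-\frac1T\sum_t\tau_ty_t'\varphi_t\le W'(\theta)-W'(\theta').
\]
The right-hand sides sum to at most $2\xi$. Each ineligible group has $(z_{t,g}-z'_{t,g})\varphi_t\le0$ by Lemma~\ref{lem:threshold}(b). Hence $\frac1T\sum_t\tau_t(x_t-x_t')\varphi_t\le2\xi$. The calculation behind~\eqref{eq:strong} now gives $\frac1T\sum_t(s_t-s_t')^2\le2C\xi$.

By~\eqref{eq:lip} and~\eqref{eq:rev}, evaluating the population's minimum costs and revenue at $x'$ in place of $x$ changes the societal cost by at most $\kappa\Lambda\sqrt\xi$. At $x'$, the ineligible costs and the expression~\eqref{eq:rev} are the same in both instances. The minimum cost of an eligible user at $x'$ is $T\bar v\,(V_g^3-V_g^2)$, evaluated at $w_t=\ell_t(x_t')\in[0,1]$ and at $\theta'$. Since $\bar v\le C\bar v_g$, replacing the population by the panel changes the weighted total by at most $2C\Lambda\xi$.

Thus $|f-f'|\le\kappa\Lambda(\sqrt\xi+\xi)$ for all schemes simultaneously. Jensen's inequality and the choice $\delta=\varepsilon^2/\kappa$ complete the proof. \qed

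\subsection{Proof of Theorem~\ref{thm:hard}} \label{apdx:hard}

Take a graph with vertex set $[T]$ and edge set $E\neq\emptyset$, and let $R=1+\gamma\le2$. In both reductions, the budget is fixed at $1$ and the tolls range over $[1,R]$. Define
\[
G(\tau)=\sum_{\{i,j\}\in E}R\max\{1/\tau_i,1/\tau_j\}+\sum_t\tau_t .
\]
This function is convex, so any $\tau$ can be moved to $\{1,R\}^T$, one coordinate at a time, without decreasing $G$. At such a point, let $k$ vertices have toll $1$ and let $u$ edges have no endpoint among them. Then $G=R(|E|+T)-\gamma(k+u)$, and adding one endpoint of each such edge gives a vertex cover of size at most $k+u$. Consequently, from any $\tau$ with $G(\tau)\ge\max G-\gamma a$, we can compute a cover whose size exceeds the minimum by at most $a$.

\paragraph{Part (a):} Let $l_{1,t}(x)=l_{2,t}(x)=1+x$, so that $\Delta_t(x)=1-2x$ and $\ell_t=\Delta_t/2$. Let $m=\gamma/(100T|E|)$. For each edge, create an eligible group of mass $m/|E|$, with VoT $R$ in the two periods of its endpoints and VoT $1$ in all others. Add a \emph{high} ineligible group of mass $1/4$ and VoT $8$, and a \emph{low} ineligible group with the remaining mass and VoT $1$. This instance is $8$-regular. Set $\lambda_gd_g=2$ for eligible groups, $\lambda_g=0$ for ineligible groups, and $\lambda_R=4$. Then $\Lambda\le6T|E|$.

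The low group never takes the lane, since that would require a saving of at least $1$ at a positive flow. The saving is therefore at least $1/2-2m>1/4$, and the high group always takes the lane. Hence $s_t\in[1/2-2m,1/2]$, and the weighted revenue is $\sum_t\tau_t$.

The budget is no larger than any toll, so an eligible user's cost is $\frac12\sum_tv_{t,g}s_t-\max_tv_{t,g}s_t/\tau_t$. The maximum of $v_{t,g}/\tau_t$ is attained at an endpoint of the user's edge. It follows that, for a constant $c_0$ independent of $\tau$,
\[
|f(\tau,1)-c_0+G(\tau)|\le12mT|E|=0.12\gamma .
\]
Take $\varepsilon=\gamma/(100T|E|)$, so that $\varepsilon\Lambda\le0.06\gamma$. By Markov's inequality, an algorithm with expected error $\varepsilon\Lambda$ has error at most $0.18\gamma$ with probability at least $2/3$. In that event $G(\tau)\ge\max G-0.42\gamma$, and we obtain a minimum vertex cover. This proves the first claim. For the second, note that $\varepsilon^{-1/2}=O(T+|E|)$. Under the randomized Exponential Time Hypothesis, vertex cover cannot be solved in time $2^{o(T+|E|)}$~\cite{IPZ}.

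\paragraph{Part (b):} Take $\gamma=1$ and a cubic graph, so that $|E|=3T/2$. Vertex cover is APX-hard on cubic graphs~\cite{AK}, and every cover has at least $T/2$ vertices. Hence, for some rational constant $\alpha\in(0,1)$, it is NP-hard to find a cover within $\alpha T$ of the minimum. Let $\eta=\alpha/100$.

At express flow $x$, let the travel time be $1+Tx$ on the express lane and $1+(1-Tx)^+$ on the GP lanes. Then $x_t^0=1/(2T)$, and on $[0,x_t^0]$ we have $\Delta_t(x)=1-2Tx$ and $\ell_t(x)=1/2-Tx$. Each edge has an eligible group of mass $\eta/T$ and VoT $1$, which travels only in the periods of its endpoints. The high group has mass $1/(4T)$ and VoT $8$, and the low group has the remaining mass and VoT $1$. Both travel in every period. This instance is $2T$-regular. Set $\lambda_gd_g=2$ for the low group, give all other groups weight zero, and set $\lambda_R=4T\eta$. Then $\Lambda\le3T$.

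As in part (a), the high group always takes the lane and the low group never does. Thus $s_t\in[1/2-6\eta,1/2]$, and the weighted revenue is $\eta\sum_t\tau_t$. The weighted cost of the low group is $T/2-2\eta\sum_{g\in\G_E}\sum_tz_{t,g}$. The group of an edge $\{i,j\}$ spends its credit where $s_t/\tau_t$ is largest. Its total use $\sum_tz_{t,g}$ is therefore between $1-12\eta$ and $1$ times $\max\{1/\tau_i,1/\tau_j\}$. Hence
\[
0\le f(\tau,1)-T/2+\eta G(\tau)\le36\eta^2T .
\]
Let $\varepsilon_0=\alpha\eta/20$. With probability at least $2/3$, an algorithm with expected error $\varepsilon_0\Lambda$ has error at most $9\varepsilon_0T$. In that event,
\[
G(\tau)\ge\max G-36\eta T-9\varepsilon_0T/\eta\ge\max G-\alpha T,
\]
and we obtain a cover within $\alpha T$ of the minimum. \qed

\end{document}
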